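# On the query complexity of decoupled relational credal networks: a short proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** A relational credal network combines logical definitions with interval-valued probabilities. Cozman and Mauá proved that the query complexity of these networks is $\mathsf{NP}^{\mathsf{PP}}$-complete when definitions use function-free first-order logic, parameters are decoupled, and the finite domain is listed explicitly. We give a short proof of their theorem. Membership is obtained by comparing the sizes of two sets. Hardness is obtained from a network with two root relations and one definition, which contains a single quantifier. That definition belongs to the description logic $\mathcal{ALC}$, so the theorem also holds for this fragment.

*Keywords:* Credal networks; Function-free first-order logic; Description logics; Complexity theory

## 1. Introduction

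A relational credal network is a template that turns each finite domain into a set of probability distributions. Some of its relations are random, with probabilities known only to lie in intervals, and the others are defined by logical formulas.

One template typically serves many domains and observations, so it is natural to fix it and measure the cost of inference in the remaining input. This is the *query complexity*. Cozman and Mauá [5] classified the complexity of inference for several languages. We take their main result to be Theorem 14: for function-free first-order logic with equality, decoupled parameters and explicitly listed domains, query complexity is $\mathsf{NP}^{\mathsf{PP}}$-complete.

In this paper we simplify both halves of the proof. The original membership argument weights three kinds of computation paths, with constants that depend on whether the threshold is below $1/2$. Once the denominator of the conditional probability is cleared, it suffices to compare two sets. The original reduction evaluates a padded CNF formula using six root relations, four of them binary, and two definitions with alternating quantifiers. Our network only checks one gate of a circuit. Conditioning on these checks evaluates the circuit, and a few unobserved wires supply the existential choices. The only theorem we import is the completeness of E-MAJSAT, which is also the starting point in [5].

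Section 2 fixes the definitions. Section 3 contains the proof, two consequences, and a discussion of earlier work. Section 4 concludes.

## 2. Background: relational credal networks and query complexity

### 2.1. Relational credal networks

We use the framework of [5], where FFFO stands for function-free first-order logic with equality. A *relational credal network* is a finite directed acyclic graph whose nodes are relations.

- Each root $X$ carries an assessment $\mathbb{P}(X(\vec x)=1)\in[\alpha,\beta]$, with rational $0\le\alpha\le\beta\le1$.
- Each other node $X$ carries a *definition axiom* $X(\vec x)\Leftrightarrow\psi(\vec x)$, where $\psi$ is an FFFO formula over the parents of $X$.

Given a finite domain $\mathcal D$, let $Z_1,\dots,Z_m$ be the ground atoms of the root relations, and let $[\alpha_i,\beta_i]$ be the interval that $Z_i$ inherits. The values of the $Z_i$ determine those of all other ground atoms.

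For $p\in\prod_i[\alpha_i,\beta_i]$, let $\mathbb{P}_p$ be the measure under which the $Z_i$ are independent and $\mathbb{P}_p(Z_i=1)=p_i$. The *decoupled* semantics of the network is the convex hull $\mathbb{K}$ of all these measures, called the strong extension. Thus two groundings of one relation may receive different probabilities. We call $p$ a *corner* if $p_i\in\{\alpha_i,\beta_i\}$ for every $i$.

The upper probability $\overline{\mathbb{P}}(\mathbf E)$ is the supremum of $\mathbb{P}(\mathbf E)$ over $\mathbb{K}$. When it is positive, $\overline{\mathbb{P}}(Q|\mathbf E)$ is the supremum of $\mathbb{P}(Q|\mathbf E)$ over those $\mathbb{P}\in\mathbb{K}$ with $\mathbb{P}(\mathbf E)>0$.

### 2.2. Query complexity

The *query problem* of a fixed network has as input a list of the elements of $\mathcal D$, an assignment $Q$ to a ground atom, a set $\mathbf E$ of such assignments (the evidence), and a rational $\gamma$. It asks whether

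$$\overline{\mathbb{P}}(\mathbf E)>0\quad\text{and}\quad\overline{\mathbb{P}}(Q|\mathbf E)>\gamma. \tag{1}$$

We write $\mathsf{QINF}(\mathcal L)$ for the family of query problems of networks whose axioms use the language $\mathcal L$. The family is complete for a class if all its members belong to the class and some member is hard for it under polynomial-time many-one reductions.

### 2.3. Complexity theory

A language is in $\mathsf{PP}$ if, for some polynomial-time nondeterministic machine, its members are exactly the inputs accepted on more than half of the computation paths [12]. The class $\mathsf{NP}^{\mathsf{PP}}$ is nondeterministic polynomial time with an oracle in $\mathsf{PP}$.

An instance of E-MAJSAT consists of a formula $\phi(A_1,\dots,A_n)$, built with $\wedge,\vee,\neg$, and an integer $1\le k\le n$. The question is whether there is an $s\in\{0,1\}^k$ such that $\phi(s,r)=1$ for more than half of all $r\in\{0,1\}^{n-k}$. This problem is $\mathsf{NP}^{\mathsf{PP}}$-complete under many-one reductions [11, Theorem 15].

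## 3. The query complexity of decoupled networks

### 3.1. Membership and hardness

We first replace the two conditions in Expression (1) by one inequality.

**Lemma 1.** *Under the decoupled semantics, Expression (1) holds iff some corner $p$ satisfies*

$$\mathbb{P}_p(Q,\mathbf E)>\gamma\,\mathbb{P}_p(\mathbf E). \tag{2}$$

**Proof.** The linear function $f(\mathbb{P})=\mathbb{P}(Q,\mathbf E)-\gamma\mathbb{P}(\mathbf E)$ vanishes when $\mathbb{P}(\mathbf E)=0$, and otherwise has the sign of $\mathbb{P}(Q|\mathbf E)-\gamma$. So (1) says that $f$ is positive somewhere on $\mathbb{K}$, or equivalently at some $\mathbb{P}_p$. As $f(\mathbb{P}_p)$ is affine in each $p_i$, we can move the coordinates to endpoints, one at a time, without decreasing it. □

The network used for hardness is

$$\begin{gathered}\mathbb{P}(\mathsf{on}(x)=1)=1/2,\qquad \mathbb{P}(\mathsf{wire}(x,y)=1)\in[0,1],\\ \mathsf{gate}(x)\;\Leftrightarrow\;\big(\mathsf{on}(x)\leftrightarrow\neg\exists y:(\mathsf{wire}(x,y)\wedge\mathsf{on}(y))\big).\end{gathered}\tag{3}$$

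Read $\mathsf{wire}(x,y)$ as "$y$ feeds $x$". Then $\mathsf{gate}(x)$ says that the value of $x$ is the NOR of the values that feed it. In particular, a gate fed by nothing is on.

**Theorem 2** (Cozman and Mauá). *Under the decoupled semantics, the query problem of every FFFO network belongs to $\mathsf{NP}^{\mathsf{PP}}$, and that of some FFFO network is $\mathsf{NP}^{\mathsf{PP}}$-hard, even with $\gamma=1/2$. That is, $\mathsf{QINF}(\mathsf{FFFO})$ is $\mathsf{NP}^{\mathsf{PP}}$-complete.*

**Proof.** *Membership.* By Lemma 1 we can guess a corner $p$ and ask an oracle whether (2) holds. The network is fixed, so $m$ is polynomial in $|\mathcal D|$. For the same reason, all ground atoms can be computed from the $Z_i$ in polynomial time, by expanding quantifiers over $\mathcal D$. It remains to place the oracle in $\mathsf{PP}$.

Write $\gamma=\mu/\nu$ with integers $\mu\ge0$ and $\nu>0$. (For negative $\gamma$, (2) says only that $\mathbb{P}_p(\mathbf E)>0$, so replace $\gamma$ by $0$ and $Q$ by the sure event.) Let $d$ be a common denominator of the endpoints in the network. Each $u\in\{1,\dots,d\}^m$ determines a truth assignment, with $Z_i=1$ iff $u_i\le dp_i$. For uniform $u$, this assignment has distribution $\mathbb{P}_p$. Hence (2), multiplied by $\nu d^m$, reads $|S|>|T|$, where

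$$S=\{u: u\text{ satisfies }Q\text{ and }\mathbf E\}\times\{1,\dots,\nu\},\qquad T=\{u: u\text{ satisfies }\mathbf E\}\times\{1,\dots,\mu\}.$$

Using fixed-width binary notation, view $S$ and $T$ as subsets of $\{0,1\}^\ell$, with $\ell$ polynomial. Both can be recognized in polynomial time. Consider the machine that guesses $w\in\{0,1\}^\ell$ and then splits in two, accepting on one branch iff $w\in S$ and on the other iff $w\notin T$. Of its $2^{\ell+1}$ paths, $2^\ell+|S|-|T|$ accept. This is more than half iff $|S|>|T|$.

*Hardness.* We use network (3). Given an E-MAJSAT instance $(\phi,k)$, write $\phi$ as a circuit of NOR gates, using $\neg A=\mathrm{NOR}(A)$, $A\vee B=\neg\mathrm{NOR}(A,B)$ and $A\wedge B=\mathrm{NOR}(\neg A,\neg B)$. Call its input nodes $1,\dots,n$ and its output node $o$, and add an isolated node $0$. Let $\mathcal D$ be the set of all nodes, and let $N=|\mathcal D|$. Take $Q=\{\mathsf{on}(o)=1\}$, $\gamma=1/2$, and the following evidence $\mathbf E$:

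- $\mathsf{wire}(a,b)$ is $1$ if $b$ feeds $a$ and $0$ otherwise, except that $\mathsf{wire}(1,0),\dots,\mathsf{wire}(k,0)$ are left unobserved;
- $\mathsf{gate}(a)=1$ for every node $a\notin\{k+1,\dots,n\}$.

This input can be built in polynomial time.

At a corner, $\mathsf{wire}$ is deterministic and $\mathsf{on}$ is uniform over the $2^N$ labelings of the nodes. If the wiring contradicts $\mathbf E$, both sides of (2) vanish. The other corners correspond bijectively to the vectors $s\in\{0,1\}^k$, through $\mathsf{wire}(i,0)=1-s_i$.

At such a corner, $\mathbf E$ says exactly that $\mathsf{on}(0)=1$, that $\mathsf{on}(i)=s_i$ for $1\le i\le k$, and that every gate of the circuit has the correct value. The circuit is acyclic, so each assignment $r$ to the inputs $k+1,\dots,n$ extends to exactly one labeling that satisfies $\mathbf E$. In that labeling $\mathsf{on}(o)=\phi(s,r)$. Therefore

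$$\mathbb{P}_p(\mathbf E)=\frac{2^{n-k}}{2^N},\qquad \mathbb{P}_p(Q,\mathbf E)=\frac{|\{r:\phi(s,r)=1\}|}{2^N}. \tag{4}$$

So some corner satisfies (2) iff $(\phi,k)$ is a YES instance, and Lemma 1 finishes the proof. □

**Example 3.** Take $\phi=A_1\wedge(A_2\vee A_3)$ and $k=1$. A circuit for $\phi$ has gates $4=\mathrm{NOR}(1)$ and $5=\mathrm{NOR}(2,3)$, and output $6=\mathrm{NOR}(4,5)$. The domain is $\{0,\dots,6\}$. The evidence fixes every wire except $\mathsf{wire}(1,0)$, and asserts $\mathsf{gate}$ at nodes $0,1,4,5,6$. Two corners agree with it, and at each of them four labelings survive. If the unobserved wire is present, node $1$ is off and so is the output. If it is absent, the output is on in three of the four labelings. Thus $\overline{\mathbb{P}}(Q|\mathbf E)=3/4$. □

### 3.2. Two consequences

Cozman and Mauá list the description logic $\mathcal{ALC}$ among the languages still to be analyzed [5, Section 6]. In first-order notation, its concepts are the formulas with one free variable built from unary atoms by Boolean operators and restrictions $\exists y:(R(x,y)\wedge C(y))$, where $C$ is a concept [1].

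**Corollary 4.** *Under the decoupled semantics, with both positive and negative evidence allowed, $\mathsf{QINF}(\mathcal{ALC})$ is $\mathsf{NP}^{\mathsf{PP}}$-complete. One binary relation and one definition axiom suffice for hardness.*

**Proof.** Membership is a special case of Theorem 2. For hardness, the axiom in (3) defines $\mathsf{gate}$ as the concept $(\mathsf{on}\sqcap\neg\exists\mathsf{wire}.\mathsf{on})\sqcup(\neg\mathsf{on}\sqcap\exists\mathsf{wire}.\mathsf{on})$. □

In our reduction some measures give probability zero to the evidence. The theorem permits this, but the reduction in [5] avoids it. We can avoid it too, at the price of more relations.

**Corollary 5.** *For some decoupled FFFO network, the query problem is $\mathsf{NP}^{\mathsf{PP}}$-hard even on inputs such that $\mathbb{P}(\mathbf E)>0$ for every $\mathbb{P}\in\mathbb{K}$.*

**Proof.** In (3), replace the assessment for $\mathsf{wire}$ by

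$$\mathsf{wire}(x,y)\Leftrightarrow\mathsf{fixed}(x,y)\vee(\mathsf{open}(x,y)\wedge\mathsf{pick}(x,y)),$$

where $\mathsf{fixed}$ and $\mathsf{open}$ have probability $1/2$ and $\mathsf{pick}$ has the interval $[0,1]$. Instead of observing $\mathsf{wire}$, observe that $\mathsf{fixed}(a,b)$ holds exactly when $b$ feeds $a$, and that $\mathsf{open}$ holds exactly on $(1,0),\dots,(k,0)$. Given these observations, every corner yields one of the $2^k$ wirings considered before, and all of them occur. Both probabilities in (4) are multiplied by $2^{-2N^2}$, so the reduction remains correct. Now $\mathbb{P}(\mathbf E)$ has the same positive value at all corners, and hence throughout $\mathbb{K}$. □

### 3.3. Related literature: counting, circuits and evidence

The closest work is the original proof [5]. We keep its overall plan of guessing endpoints for membership and storing an E-MAJSAT instance in the evidence for hardness.

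The membership argument is assembled from known ideas. The linear form in Lemma 1 is that of Walley's generalized Bayes rule [15], and the passage to extreme points is standard. Comparing two counts in $\mathsf{PP}$ is a standard device from the theory of gap functions [9]. De Campos, Stamoulis and Weyland [8] apply the same linear form to conditional inference in precise graphical models, through a general theorem on weighted counting. Cozman and Mauá also clear the denominator of the threshold in their work on probabilistic logic programs [6]. Sampling with a common denominator appears, for instance, in [2]. Together these ideas replace Park's construction [7, Theorem 11.5], which is the one adapted in [5].

On the hardness side, E-MAJSAT was used for credal networks in [4]. Ceylan, Darwiche and Van den Broeck [3] obtain related $\mathsf{NP}^{\mathsf{PP}}$-completeness results for open-world probabilistic databases, where the input may give each listed tuple its own probability. Van den Broeck and Davis [14] showed that evidence on binary relations is a source of hardness. Assigning a variable and a local constraint to each gate is Tseitin's idea [13], and NOR circuits have also been encoded as attack graphs to prove counting hardness in probabilistic argumentation [10]. What we add is the reduction to the fixed network (3), in which one partially observed relation both stores the circuit and carries the existential choices. We know of no earlier use of it.

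## 4. Conclusion

We have proved the completeness theorem for decoupled first-order credal networks from one inequality at a corner of the parameter box. For any fixed network, this inequality compares the sizes of two sets recognizable in polynomial time. For network (3), the corners are wirings of a circuit, and the inequality is the majority condition of E-MAJSAT.

The argument depends on decoupling. If all groundings of a relation share one parameter ranging over an interval, the function in Lemma 1 need not be affine in that parameter, and its maximum may be interior [5, Example 12]. Our proof does not address that case, which is also left open in [5].
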